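# A sharp bound for priority search on random instances of the Multimode Set Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *Multi-Mode Set Covering Problem* of Colombo, Cordone and Lulli on random instances modelled on their benchmark: $n$ rows, $N=\Theta(n)$ columns, unit costs and constant density $p$. We consider *priority trees*, a model of greedy, multi-start and backtracking search in which columns are selected by arbitrary scores and branches exchange no information. For a fixed number of modes and a constant $\omega\ge0$, we determine, to within one column per mode, the best solution that a tree of size $N^{\omega+o(1)}$ can find. It has $\log_{1/(1-p)}\big(n/(\Lambda(\omega)\ln N)\big)$ columns per mode, for an explicit function $\Lambda$. The lower bound needs no complexity assumption, and a multi-start greedy algorithm attains it. Trees of polynomial size therefore miss the optimum by at least $\log_{1/(1-p)}\ln n-O(1)$ columns in every mode. For suitably many independent modes, they find no feasible solution although one exists. We also analyse the *Variable Neighbourhood Search* and the cardinality-based *GRASP* of Colombo et al. With a fixed number of modes, random tie-breaking, polynomially many restarts and $O(\ln n)$ neighbourhood explorations per restart, both save only $O(1)$ columns over the greedy heuristic.

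## 1 Introduction.

An instance of the *Multi-Mode Set Covering Problem* (*MM-SCP*) has a set $I$ of rows, a set $J$ of columns and a set $M$ of modes. Column $j$ covers row $i$ in mode $m$ when $a_{ijm}=1$, and it may be used in at most $b_j\ge1$ modes. With unit costs, the problem is

$$\min \sum_{j\in J,\,m\in M}x_{jm}$$

$$\sum_{j\in J}a_{ijm}x_{jm}\ge1\quad(i\in I,\ m\in M),\qquad \sum_{m\in M}x_{jm}\le b_j\quad(j\in J),\qquad x_{jm}\in\{0,1\}.$$

Colombo, Cordone and Lulli [8] introduced the problem and proved that its feasibility is $\mathcal{NP}$-complete. They designed a *Variable Neighbourhood Search* (*VNS*) and a *Greedy Randomized Adaptive Search Procedure* (*GRASP*), and tested them on random matrices of density 5%. On the unweighted instances, *VNS* is on average 0.27% above the best known solutions. Those solutions come from the methods being compared. It thus remains open how far away the optimum is, and how much of that distance better scores or more search could recover.

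We address both questions asymptotically. Fix $p\in(0,1)$ and put $q=1-p$. Let $n=|I|\to\infty$, $N=|J|=\Theta(n)$ and $|M|\le N$. Different columns are independent. In each single mode, the $n$ entries of a column are independent and equal to 1 with probability $p$. This includes both *uniform* (identical) and *assorted* (independent) modes.

Throughout, **$\log$ denotes the logarithm to base $1/q$**, and $L=\ln N$. "With high probability" (whp) means with probability $1-o(1)$. Implied constants may depend on $p$ and on the other fixed parameters. Two quantities govern the results:

$$\kappa^*=\log\frac{n}{L\log n},\qquad \kappa(\omega)=\log\frac{n}{L\,\Lambda(\omega)}.$$

The function $\Lambda(\omega)=\omega+\log(1+\omega)+O(1)$ is computed exactly in Section 2.

For a fixed number of modes, and up to rounding, $\kappa^*$ is the optimal number of columns per mode, whereas $\kappa(\omega)$ is the best number attainable by a priority tree of size $N^{\omega+o(1)}$. For constant $\omega$,

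$$\kappa^*=\log n-2\log\ln n+O(1),\qquad \kappa(\omega)=\log n-\log\ln n+O(1).$$

Polynomial search of this kind obtains only half of the second-order term.

### Taxonomy

Earlier probabilistic analyses concern a single mode. Vercellis [12] found the leading term of the optimum at constant density. Telelis and Zissimopoulos [11] showed that a simple algorithm has additive error $o(\ln n)$. Wieland and Godbole [13] located the domination number of a dense random graph within two values. Our Proposition 1 is the matrix analogue of their result and serves only as a reference point. Arpino, Dmitriev and Grometto [4] compare greedy solutions, the optimum and the linear relaxation over a wide range of densities, up to constant factors. Balkanski, Chatzitheodorou and Sentenac [5] analyse the greedy algorithm for random maximum coverage. To our knowledge, no earlier work gives a lower bound for a class of algorithms at the second-order scale studied here.

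Priority algorithms are due to Borodin, Nielsen and Rackoff [6], and Angelopoulos and Borodin [3] studied their worst case for set covering. Our model adapts the priority branching trees of Alekhnovich et al. [2]. The gap we find resembles the factor two for independent sets in dense random graphs, which Gamarnik, Kızıldağ and Warnke [9] proved for online algorithms.

The lower bound shows that every path to an unusually good solution contains a stretch too improbable to be found. Addario-Berry and Maillard [1] use this idea for random energy models, whose branches have independent increments. In our setting all branches share one matrix, and we recover independence by deleting columns. We then solve the resulting extremal problem exactly.

### Structure of the paper

Section 2 locates the optimum, proves the lower bound and derives its consequence for feasibility. Section 3 presents heuristics that attain the bound. Section 4 applies it to the two algorithms of [8], and Section 5 discusses its scope.

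## 2 Search complexity and problem properties

### 2.1 The optimum

**Lemma 1** *Fix $\varepsilon>0$ and a mode. Let $k=(1+o(1))\log n$, $K\to\infty$ and $\lambda:=nq^k\le(1-\varepsilon)k\ln K$. Given $k$ disjoint groups of $K$ columns, whp some choice of one column per group covers all rows.*

**Proof.** Two choices with $i$ common columns are both covers with probability $(1-2q^k+q^{2k-i})^n$. The ratio of this probability to $(1-q^k)^{2n}$ is at most $\exp\big((1+o(1))\lambda q^{k-i}\big)$. Since $\lambda=O(L^2)$, the ratio is $1+o(1)$ for $i\le k/2$.

For $i>k/2$, convexity gives $q^{k-i}\le i/k$, so the ratio is at most $K^{(1-\varepsilon/2)i}$. At most a fraction $\binom ki K^{-i}$ of the pairs of choices share $i$ columns. These terms therefore contribute at most $2^kK^{-\varepsilon k/4}=o(1)$ to the average ratio. The number $Z$ of covers satisfies $\mathbb E Z^2\le(1+o(1))(\mathbb EZ)^2$, and Chebyshev's inequality applies. ■

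**Proposition 1** *Fix $\varepsilon>0$. Whp every cover of every mode has more than $\kappa^*-\varepsilon$ columns. If $|M|$ is fixed, whp some feasible solution has at most $\lceil\kappa^*+\varepsilon\rceil$ columns per mode.*

**Proof.** For $k=\lfloor\kappa^*-\varepsilon\rfloor$ we have $k\le\log n$ and $nq^k\ge q^{-\varepsilon}L\log n$. The expected number of covers of size $k$ is then at most $|M|N^ke^{-nq^k}=o(1)$.

For $k=\lceil\kappa^*+\varepsilon\rceil$, give the modes disjoint sets of columns and apply Lemma 1 with $K=\lfloor N/(k|M|)\rfloor$. ■

### 2.2 Priority trees

An *item* is the index of a column together with its entries in all modes. A *node* records the items drawn on its path from the root, the modes in which each is used, and the branches taken. At the root nothing has been drawn.

A *strategy* assigns to every possible node a finite, possibly empty, list of *probes*. A probe consists of a total order on all possible items and a decision rule. It generates a child as follows:

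1. Among the columns not yet drawn on the path, it draws the first one in its order. If none remains, there is no child.
2. Having seen that column, it decides irrevocably in which modes, if any, to use it.

Orders and decisions may be arbitrary functions of the node and of a random seed independent of the instance. No limit is placed on their computation. We call the resulting tree a *priority tree*.

The same strategy can be run on any subset $J'\subseteq J$ of the columns, without being told $J'$. Its *size* is the maximum, over $J'$, of the expected number of nodes. In particular, a worst-case bound valid for all instances with at most $N$ columns bounds the size. We need subsets because of the following property.

**Deletion property.** *If a node $v$ occurs in the tree on $J$ and has drawn no column of $D$, then $v$ occurs in the tree on $J\setminus D$.*

Indeed, each column drawn on the path to $v$ is still the first in its order after $D$ is removed.

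### 2.3 The function $\Lambda$

If $u$ rows are uncovered, an independent column leaves $\mathrm{Bin}(u,q)$ of them uncovered. For $y,z\ge0$ define

$$H(y,z)=\sup_{B\ge0}\{\psi(B)y-Bz\},\qquad\psi(B)=-\ln(p+qe^{-B}).$$

Thus $H(y,z)=0$ for $z\ge qy$, and otherwise

$$H(y,z)=z\ln\frac z{qy}+(y-z)\ln\frac{y-z}{py}.$$

The function $H$ is homogeneous of degree one and nonincreasing in $z$. For fixed $z$, it increases continuously from $0$ to $\infty$ on $y\ge z/q$. The usual Chernoff estimates read

$$\Pr[\mathrm{Bin}(u,q)\le z]\le e^{-H(u,z)},\qquad H(y,z)\ge\frac{(qy-z)^2}{2qy}\quad(z<qy).\tag{1}$$

For $\omega\ge0$, call a nonnegative sequence $y_0=0,y_1,y_2,\dots$ *admissible* if

$$\sum_{l=1}^sH(y_l,y_{l-1})\le\omega+s\qquad\text{for all }s\ge1.\tag{2}$$

Here $y_sL$ represents the number of uncovered rows $s$ columns before a cover is completed. Condition (2) says that $N^\omega$ nodes, each with $N^s$ continuations, suffice to make the last $s$ steps plausible. Define

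$$\Lambda(\omega)=\sup\{q^sy_s:\ y\text{ admissible},\ s\ge0\}.$$

We now describe an extremal sequence. For real $t>0$ let

$$A(t)=-\ln(1-q^t),\qquad\Phi(t)=(q^{-t}-1)A(t),$$

and set $\Phi(0)=0$. Let $\sigma$ be a positive integer minimizing $(\omega+\sigma)/\Phi(\sigma)$, and let $\mu$ be the minimum. Define $\xi$ by

$$\xi_s=\mu(q^{-s}-1)\quad(0\le s\le\sigma),\qquad H(\xi_s,\xi_{s-1})=1\quad(s>\sigma),\tag{3}$$

and write $H_s=H(\xi_s,\xi_{s-1})$.

**Lemma 2**

*(a) The sequence $\xi$ is admissible, every $H_s$ is at least 1, and $\sum_s(H_s-1)=\omega$.*

*(b) $\Lambda(\omega)=\lim_{s\to\infty}q^s\xi_s$.*

*(c) $\Lambda(\omega)=\omega+\log(1+\omega)+O(1)$. Moreover, $\Lambda(\omega)\le\Lambda(\omega+\delta)\le(1+\delta)\Lambda(\omega)$ for $\delta\ge0$.*

**Proof.** Expanding the logarithm gives $\Phi(t)=1-\sum_{i\ge1}q^{ti}/(i(i+1))$. Hence

$$d(t):=\Phi(t)-\Phi(t-1)=\sum_{i\ge1}\frac{q^{(t-1)i}(1-q^i)}{i(i+1)}$$

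decreases on $t\ge1$, and $\frac p2q^{t-1}\le d(t)\le q^{t-1}$.

Every pair with $0\le z<qy$ has unique *parameters* $\nu>0$ and $t\ge1$ such that

$$y=\nu(q^{-t}-1),\qquad z=\nu(q^{1-t}-1).$$

This is because the ratio $z/y=(q-q^t)/(1-q^t)$ increases from $0$ to $q$ with $t$. For $B=A(t-1)$ we have $\psi(B)=A(t)$ and $\psi'(B)=z/y$. Since $\psi$ is concave,

$$H(y',z')\ge A(t)y'-A(t-1)z'\qquad(y',z'\ge0),\tag{4}$$

with equality at $(y,z)$. When $t=1$, we use (4) only for $z'=0$ and omit its last term. In particular, $H(y,z)=\nu d(t)$.

(a) We have $\mu\Phi(s)\le\omega+s$ for all integers $s\ge0$, with equality at $s=\sigma$. Comparing with $\sigma-1$ and $\sigma+1$ gives

$$\mu d(\sigma)\ge1\ge\mu d(\sigma+1).\tag{5}$$

For $s\le\sigma$, it follows that $H_s=\mu d(s)\ge1$ and $\sum_{l\le s}H_l=\mu\Phi(s)$. All later terms equal 1, which proves (a).

(b) Let $(\nu_s,t_s)$ be the parameters of $(\xi_s,\xi_{s-1})$. We first show that

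$$A(t_{s+1}-1)\ge A(t_s)\qquad(s\ge\sigma).\tag{6}$$

Put $y'=\nu_s(q^{-t_s-1}-1)$. Then $H(y',\xi_s)=\nu_sd(t_s+1)\le1$. For $s=\sigma$ this is (5), and for $s>\sigma$ it follows from $\nu_sd(t_s)=1$. Therefore $\xi_{s+1}\ge y'$. Comparing the ratios $\xi_s/\xi_{s+1}$ and $\xi_s/y'$ gives $t_{s+1}\le t_s+1$. Since $A$ decreases, (6) follows.

Now let $y$ be admissible, and put $e_s=\sum_{l\le s}H(y_l,y_{l-1})-\omega-s\le0$. We claim that

$$e_s\ge A(t_s)(y_s-\xi_s)\qquad(s\ge\sigma).\tag{7}$$

Summing (4) over $t=1,\dots,\sigma$ gives $\sum_{l\le\sigma}H(y_l,y_{l-1})\ge A(\sigma)y_\sigma$. As $A(\sigma)\xi_\sigma=\omega+\sigma$, this proves (7) for $s=\sigma$.

Suppose (7) holds for $s$. Then $y_s\le\xi_s$, so by (6) we have $e_s\ge B(y_s-\xi_s)$ for $B=A(t_{s+1}-1)$. This $B$ is finite because $\xi_s>0$. By (4) and its equality case,

$$H(y_{s+1},y_s)-1\ge A(t_{s+1})(y_{s+1}-\xi_{s+1})-B(y_s-\xi_s).$$

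Adding the two inequalities proves (7) for $s+1$.

Thus $y_s\le\xi_s$ for all $s\ge\sigma$. Any initial segment of an admissible sequence can be continued admissibly by $y_{l+1}=y_l/q$, which keeps $q^ly_l$ constant. Indices below $\sigma$ therefore give no larger value. Since $q^s\xi_s$ increases with $s$, (b) follows.

(c) By (5), $\mu q^\sigma=\Theta(1)$, so $\sigma=\log\mu+O(1)$. Also $0\le\mu-\omega-\sigma=\mu(1-\Phi(\sigma))\le\mu q^\sigma$. Hence $\mu=\omega+\log(1+\omega)+O(1)$.

For $s>\sigma$, (1) gives $\sqrt{q\xi_s}\le\sqrt{\xi_{s-1}}+\sqrt2$. Multiplying by $q^{(s-1)/2}$ and summing, we obtain

$$\mu(1-q^\sigma)\le\Lambda(\omega)\le\big(\sqrt\mu+O(q^{\sigma/2})\big)^2.$$

Thus $\Lambda(\omega)=\mu+O(1)$. Finally, a sequence admissible for $\omega$ is admissible for $\omega+\delta$, and one admissible for $\omega+\delta$ becomes admissible for $\omega$ when divided by $1+\delta$. ■

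### 2.4 The lower bound

**Theorem 1** *Let a priority tree have size at most $T$, and let $T|M|\le N^\omega$, where $\omega$ may depend on $n$. Whp every node that covers all rows in some mode uses at least $\kappa(\omega)-o(1)$ columns in that mode.*

**Proof.** Put $\eta=L^{-1/2}$ and $L'=L(1+\eta)/(1-\eta)$.

Consider a node $v$, a mode $m$ and a sequence $D$ of $s$ distinct columns not drawn by $v$. Add these columns one at a time to those that $v$ uses in mode $m$. Assign *weight* $H(u,u')$ to a step that takes the number of uncovered rows from $u$ to $u'$. Call $(v,m,D)$ *exceptional* if the total weight exceeds $(\omega+s)L'$.

We first show that whp no exceptional triple exists. Fix $m$ and $D$, and condition on the seed and on all columns outside $D$. This determines the tree on $J\setminus D$. By the deletion property, that tree contains every relevant node $v$. For each of its nodes, the numbers of uncovered rows form a Markov chain with transitions $u\mapsto\mathrm{Bin}(u,q)$.

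By (1) and the monotonicity of $H$, the weight $X$ of a step satisfies $\Pr[X\ge z]\le e^{-z}$ for all $z\ge0$, given the previous steps. Hence its conditional moment $\mathbb E e^{(1-\eta)X}$ is at most $1/\eta$. By Markov's inequality, each node is exceptional with probability at most

$$\eta^{-s}e^{-(1-\eta)(\omega+s)L'}=\eta^{-s}N^{-(1+\eta)(\omega+s)}.$$

The expected number of nodes is at most $T$, and there are at most $|M|N^s$ choices of $(m,D)$. The expected number of exceptional triples is therefore at most

$$\sum_{s\ge1}\big(\eta^{-1}N^{-\eta}\big)^s=\sum_{s\ge1}\big(\sqrt L\,e^{-\sqrt L}\big)^s=o(1).$$

Assume that there is none, and let a node cover mode $m$ with $k$ columns. Let $u_s$ be the number of rows left uncovered by the first $k-s$ of them, so that $u_0=0$ and $u_k=n$. For $1\le s\le k$, consider the ancestor immediately before the $s$-th last of these columns is drawn. Together with the last $s$ columns, it forms a triple that is not exceptional.

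Hence $y_s=u_s/L'$ satisfies (2) for $s\le k$, and it extends to an admissible sequence. It follows that $q^kn\le\Lambda(\omega)L'$. Equivalently, $k\ge\kappa(\omega)-\log(L'/L)$, and $L'/L\to1$. ■

**Remark 1** *If a probe may rank all $r$-tuples of undrawn columns and draw the first tuple, Theorem 1 holds with $\kappa(\omega+r-1)$ in place of $\kappa(\omega)$.*

**Proof.** The deletion property still holds. Just before the probe that draws the $s$-th last column of the cover, at most $s+r-1$ of its columns are undrawn. Weights are nonnegative, so (2) holds with $\omega+r-1$. ■

When the modes are numerous, the cardinality constraints turn the excess columns into infeasibility. This gives an average-case counterpart, for priority trees, of the hardness theorem in [8].

**Corollary 1** *Let the modes be assorted, and let $b_j=b$ be fixed. Write $\tau=bN/|M|$ for the capacity available per mode.*

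*(a) If $\tau\ge\kappa^*+3$, the instance is feasible whp.*

*(b) If $\tau\le\kappa(\omega+1)-1$, whp a priority tree of size at most $N^\omega$ contains no feasible solution.*

*For constant $\omega$, both conclusions hold on an interval of values of $\tau$ of length $\log\ln n-O(1)$.*

**Proof.** (a) Let $k=\lceil\kappa^*+1/2\rceil$, so that $k+1\le\tau$. We cover the modes in turn with $k$ columns each. At every stage at most $k|M|/b\le Nk/(k+1)$ columns are saturated.

From the others, form $\lceil L\rceil$ disjoint batches, each consisting of $k$ groups of $K=N^{1-o(1)}$ columns. The current mode is independent of the earlier ones. By Lemma 1, each batch fails to contain a cover with probability $o(1)$, independently of the other batches. The mode thus fails with probability $o(1/N)$, and there are at most $N$ modes.

(b) A feasible solution uses at most $\tau$ columns in some mode. Apply Theorem 1 with $\omega+1$. ■

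## 3 Heuristics attaining the bound

From now on, $|M|$ is fixed.

### 3.1 A multi-start greedy algorithm

By Lemma 2(a), every step of the extremal sequence has weight at least 1. This suggests that a node need keep only its best continuation. For constant $\omega$, we therefore start from many blindly chosen partial solutions and complete each greedily, as in the "random plus greedy" construction of Resende and Werneck [10].

**Theorem 2** *Fix $|M|$ and $\varepsilon>0$. Let $\omega\ge0$ be constant, or let $\omega\to\infty$ with $\omega\le\log n$. Some priority tree of size at most $N^{\omega+o(1)}$ finds whp a feasible solution with at most $\lceil\kappa(\omega)+\varepsilon\rceil$ columns per mode.*

By Theorem 1 and Lemma 2(c), every tree of that size needs whp at least $\lceil\kappa(\omega)-\varepsilon\rceil$ columns per mode. For $\varepsilon\le1/2$, the two bounds differ by at most one.

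**Proof.** Let $k=\lceil\kappa(\omega)+\varepsilon\rceil$ and $\lambda=nq^k$, so that $q^{1+\varepsilon}\Lambda(\omega)L<\lambda\le q^\varepsilon\Lambda(\omega)L$. Give the modes disjoint sets of $\lfloor N/|M|\rfloor$ columns, which makes the cardinality constraints hold. The modes are treated in turn, and every node that completes one mode starts the next. A branch stops if a column or group that it requests is absent.

*Constant $\omega$.* By Lemma 2(b), we can fix $\beta<1$ and $s\ge\sigma$ with $\beta q^s\xi_s>q^\varepsilon\Lambda(\omega)$. Put $v_l=\lfloor\beta\xi_lL\rfloor$ for $0\le l\le s$. For $1\le l\le s$, Stirling's formula gives

$$P_l:=\Pr[\mathrm{Bin}(v_l,q)\le v_{l-1}]=N^{-\beta H_l+o(1)}.\tag{8}$$

Within the columns of the current mode, reserve disjoint groups $G_l$ of $K_l=\lfloor\min\{N/L,1/P_l\}\rfloor$ columns. Then $K_l\to\infty$. Since $H_l\ge1$,

$$\theta_l:=1-(1-P_l)^{K_l}\ge K_lP_l/2\ge N^{1-H_l-o(1)}.$$

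Set $R=\lceil L/(\theta_1\cdots\theta_s)\rceil$. By Lemma 2(a), $R\le N^{\omega+o(1)}$.

From the remaining columns of the mode, fix $R$ sets of $k-s$ indices, called *starts*, any two of which share at most $k/2$ indices. A random choice has this property, since a given pair violates it with probability $N^{-\Omega(k)}$. Each start is processed as in Figure 1.

> Draw and use the $k-s$ columns of the start;
> **if** more than $v_s$ rows are uncovered **then** stop;
> **for** $l:=s$ down to $1$ **do**
>   add dummy rows, with fresh random entries, until exactly $v_l$ rows are uncovered;
>   draw and use the column of $G_l$ that leaves the fewest of them uncovered;
>   **if** more than $v_{l-1}$ remain **then** stop;
>   discard the dummy rows;
> **end for**

Figure 1: Processing of one start. The dummy rows make the probability of surviving step $l$ exactly $\theta_l$.

The number of rows left uncovered by a start is binomial with mean $\lambda q^{-s}\le(1-\Omega(1))v_s$. Each start therefore passes the first test whp, and by Markov's inequality whp at least half of them do.

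For two starts, the number of rows uncovered by both is binomial with mean at most $nq^{3k/2-2s}=n^{-1/2+o(1)}$. It reaches a fixed integer $C$ with probability at most $n^{-C/3}$. For $C>6\omega+1$, whp no pair of starts has $C$ common uncovered rows.

Condition on these events and on the steps before step $l$. The columns of $G_l$ are independent of this information. For two surviving starts, let $P'$ be the probability that a given column passes both tests. Conditioning on its entries in the common rows gives $P'\le\min(p,q)^{-C}P_l^2$. The covariance of the two survival indicators is therefore

$$(1-2P_l+P')^{K_l}-(1-P_l)^{2K_l}\le K_lP'=O(\theta_l^2/K_l)=o(\theta_l^2).$$

By Chebyshev's inequality, if $Z$ starts enter the step and $Z\theta_l\to\infty$, whp at least $Z\theta_l/2$ survive. The choice of $R$ ensures this condition at each of the $s$ steps. Hence whp at least $L/2^{s+1}$ starts finish, and they are covers because $v_0=0$.

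The expected number of starts that finish is at most $R\,\theta_1\cdots\theta_s\le L+1$. Deleting columns cannot raise a survival probability above $\theta_l$, so this also holds on every $J'$. Different modes use independent columns. The size is thus $O\big((L+1)^{|M|-1}Rk\big)\le N^{\omega+o(1)}$.

*Growing $\omega$.* Now $\Lambda(\omega)=(1+o(1))\omega$. Fix $\delta>0$ with $(1+|M|\delta)q^\varepsilon<1$, and put $K=\lceil e^{(1+\delta)\lambda/k}\rceil$. Then $K\to\infty$ and $K\le N^{1-\Omega(1)}$.

For each mode, enumerate all choices of one column from each of $k$ groups of $K$ columns. By Lemma 1, whp one of them is a cover. There are $e^{(1+\delta+o(1))\lambda}$ choices, and the expected number of covers is at most $K^ke^{-\lambda}=e^{(\delta+o(1))\lambda}$. The size is therefore at most $e^{(1+|M|\delta+o(1))\lambda}\le N^\omega$. ■

### 3.2 The greedy heuristic

The *VNS* of [8] starts from an adaptation of Chvátal's heuristic [7]. With unit costs, it repeatedly adds an available column-mode pair that covers the most uncovered rows. We show that it attains the value $\kappa(0)$.

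**Lemma 3** *Fix $\beta'<1$. Whp the following holds for every mode, every set $S$ of at most $L^3$ columns and every integer $v$. If $S$ leaves $u$ rows uncovered and $P=\Pr[\mathrm{Bin}(u,q)\le v]\ge N^{-\beta'}$, then at least $PN/3$ columns outside $S$ each reduce the number of uncovered rows to at most $v$.*

**Proof.** Given the columns of $S$, the number in question has distribution $\mathrm{Bin}(N-|S|,P)$. It is below $PN/3$ with probability $\exp(-\Omega(N^{1-\beta'}))$. There are only $\exp(O(L^4))$ cases. ■

The constant $c=\inf_{u\ge1}\Pr[\mathrm{Bin}(u,q)\le qu]$ is positive, because each term is positive and the terms tend to $1/2$. Lemma 3 thus always provides $cN/3$ columns that reduce $u$ to at most $qu$.

**Proposition 2** *Fix $|M|$ and $\varepsilon>0$. Whp the greedy heuristic returns a feasible solution with at most $\lceil\kappa(0)+\varepsilon\rceil$ columns per mode. Whp it also completes every partial solution of $O(L)$ pairs in $O(L)$ steps, even if $O(L)$ pairs are forbidden.*

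**Proof.** Each step takes the best available column for the mode in which it acts. During the first $O(L)$ steps, only $O(L)$ columns are unavailable. Each step therefore multiplies the number of uncovered rows in its mode by at most $q$, which proves the second claim.

For the first, take $k$, $s$, $\beta$ and $v_l$ from the proof of Theorem 2 with $\omega=0$. After $k-s$ steps in a mode, at most $nq^{k-s}\le v_s$ rows remain. Here every $H_l$ equals 1, so $P_l=N^{-\beta+o(1)}$ by (8). By Lemma 3 with $\beta<\beta'<1$, the following steps leave at most $v_{s-1},\dots,v_0=0$ rows. ■

## 4 Consequences for VNS and GRASP

Local search revokes its decisions, but a priority tree can guess which ones will last. Define a *run* as a strategy with at most one probe per node and no decisions about modes. It holds at most $W$ of its drawn columns at any time. A column that it discards is lost for good.

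**Lemma 4** *Fix $|M|$, and consider a family of $F$ runs chosen independently of the instance. Whp every cover of a mode that is contained in the columns held at some moment by one of the runs has size at least*

$$\log\frac{n}{\ln F+L\ln(2+W/L)}-O(1).$$

**Proof.** Only covers with at most $k=\lceil\log n\rceil$ columns matter. For each run and each mode, follow the run and branch on whether each drawn column is used in that mode. Stop a branch when it uses more than $k$ columns, or when the run discards a column that the branch uses.

At each depth, the live branches correspond to distinct subsets of at most $k$ held columns. There are at most $\binom{W+k}{k}\le(e(1+W/k))^k$ of these, and the depth is at most $N$. The logarithm of the size is thus $O(\ln F+L\ln(2+W/L))$. Every cover in question occurs at a node, so Theorem 1 and Lemma 2(c) apply. ■

We recall the features of the algorithms in [8] that the proof uses.

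- **Local search.** A move adds or drops a column-mode pair, changes a mode of a column, or exchanges two columns in one mode. Exchanges are grouped into neighbourhoods by the size of the intersection of the two columns, up to a maximum $h_{\max}$. An *exploration* scans one neighbourhood for the move minimizing a combination of cost and penalized violation. Each of the two is normalized by its extreme values in that neighbourhood. The weights are reset at each call and then updated from the current solution.
- ***VNS.*** The first incumbent is the greedy solution, from which the first local search starts. Each later restart removes random pairs from the incumbent, repairs the solution greedily and calls the local search. The number of removed pairs depends only on the size of the incumbent and on the number of restarts since it last changed. Only strict improvements replace the incumbent.
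- ***GRASP.*** In the cardinality-based version selected in [8], each construction step picks uniformly among the best fraction $\alpha\ge0.1$ of the available pairs that cover a new row. The local search follows.

**Theorem 3** *Fix $|M|$. Run* VNS *or the cardinality-based* GRASP *with random tie-breaking, $R$ restarts and at most $\ell$ explorations per call of the local search. Put*

$$E=1+\frac{\ln R}{L}+\ln\Big(1+\frac\ell L\Big).$$

*Whp the solution returned, if feasible, uses in every mode at least*

$$\kappa(0)-\log\big(E\ln(1+E)\big)-O(1)$$

*columns. This holds for any rule that updates the weights from the solutions visited during the current call.*

**Proof.** Give each restart its own random bits, and break ties by random labels on the moves.

A run can simulate a greedy step with one draw: it draws the best undrawn column and compares it with those it holds. It can also simulate an exploration with $O(1)$ draws. Indeed, a move involves at most one undrawn column, and its cost and violation depend only on that column and on those already drawn. Four draws determine the normalizing extremes, and a fifth determines the best move. The number $h_{\max}$ depends on the whole matrix, so we include one run for each of its $n+1$ possible values. Our runs discard nothing, and they stop after the stated number $W$ of draws.

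*VNS.* Fix an integer $g\ge1$, which may depend on $n$. A run can reproduce the first $g$ improvements of the incumbent if it is told at which restarts they occur. The other restarts need not be simulated. This gives a family of $F\le(n+1)(R+1)^g$ runs.

By Proposition 2, whp every incumbent is feasible and has $O(L)$ pairs, and every repair takes $O(L)$ steps. Hence $W=O(g(L+\ell))$ draws suffice, and $\ln F+L\ln(2+W/L)=O(gEL)$. By Lemma 4, whp every incumbent reached within $g$ improvements has at least

$$\kappa(0)-\log(gE)-O(1)\tag{9}$$

columns in each mode. The constant does not depend on $g$.

On the other hand, by Proposition 2, the total cost after $g$ improvements is at most $|M|\kappa(0)+O(1)-g$. If that many occur, then $g\le|M|\log(gE)+O(1)$. This inequality fails for $g=\lceil C\ln(1+E)\rceil$ with a large constant $C$. Thus whp fewer than $g$ improvements occur, and (9) applies to the final incumbent.

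*GRASP.* If $\ln R>L^2$, the claim follows from Proposition 1, so assume otherwise. Implement each construction by sampling uniform pairs from $J\times M$ and skipping those outside the current restricted candidate list. This preserves its distribution.

Suppose that $V>0$ covering constraints are violated and that at most $L^3$ pairs have been selected. Apply Lemma 3 to the mode with the most uncovered rows. It gives at least $cN/4$ available pairs that each remove at least $pV/|M|$ violations. At least $cN/40$ such pairs lie in the restricted list. Each sample therefore reduces $V$ by a constant factor with probability bounded away from zero. By Chernoff's bound, some $W_0=O(L+\ln R)\le L^3$ samples complete the construction except with probability $1/(RN)$. Whp this happens in all restarts.

Index a run by the restart, the value of $h_{\max}$ and the subset of the first $W_0$ samples that is accepted. The run draws those columns by index and simulates the local search. The subset accounts for every possible choice of $\alpha$. We have $F\le(n+1)R\,2^{W_0}$ and $W=W_0+O(\ell)$, so $\ln F+L\ln(2+W/L)=O(EL)$. Lemma 4 completes the proof. ■

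For polynomial $R$ and $\ell=O(\ln n)$, both algorithms save only $O(1)$ columns over the greedy heuristic. They remain at least $\log\ln n-O(1)$ columns above the optimum in every mode. For polylogarithmic $\ell$ the saving is $O(\ln\ln\ln n)$, still a vanishing fraction of that distance.

**Remark 2** *If $\ell$ bounds only the accepted moves of a call, Theorem 3 holds with $E=1+\ell+(\ln R)/L$.*

**Proof.** From a given solution, a call has $n^{O(\ell+1)}$ possible outcomes. Include the outcome in the index of the run instead of simulating the call. ■

A constant iteration limit, such as $\ell_{\max}=200$ in [8], therefore gives the same conclusion whichever way iterations are counted.

## 5 Conclusion

For random unit-cost instances of constant density with a fixed number of modes, we have determined the trade-off between the size of a priority tree and the quality of its solution to within one column per mode. At polynomial size, multi-start greedy search is optimal in this model up to that one column. Coming within $O(1)$ columns of the optimum requires size $n^{\Omega(\ln n)}$. With suitably many assorted modes, the same obstruction prevents feasibility.

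The results are asymptotic, and they do not estimate the error on the particular instances of [8]. They are also not lower bounds for all polynomial algorithms. They leave out methods that combine information from the whole matrix, such as linear programming, and tie-breaking memories that persist across restarts. They also leave out a single local search of polynomial length in which discarded columns may return. Whether any polynomial algorithm can beat $\kappa(0)$ by an unbounded number of columns remains open.
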